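# A COUPLING PROOF OF THE CENTRAL LIMIT THEOREM FOR PARTICLE APPROXIMATIONS WITH IMPORTANCE AND RESAMPLING WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the central limit theorem for Le Gland's particle approximation, in which one factor of the weight drives multinomial resampling and the other factor is carried along by the particles. The time horizon is fixed and the normalizing constants are positive and finite. The test function is integrable and its asymptotic variance is finite, but neither the weights nor the test function need be bounded. A quantile coupling shows that the rescaled error differs by a negligible term from a normalized sum of i.i.d. random variables, so that no limit theorem for martingales or triangular arrays is needed. The path–space and multiplicative functional versions of the theorem both follow, with their explicit variances.

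## INTRODUCTION

Let $\{X_k,\ k=0,\dots,n\}$ be a Markov chain on a measurable space $E$, with initial distribution $p_0$ and transition kernels $P_k$. Let

$$W_k(x,x')=W_k^{\rm imp}(x,x')\,W_k^{\rm red}(x,x')$$

be a product of two finite nonnegative measurable functions, which depend on $x'$ only when $k=0$. The Feynman–Kac distributions of interest are

$$\langle\gamma_k,\phi\rangle=\mathbb E\Big[\phi(X_k)\prod_{p=0}^kW_p(X_{p-1},X_p)\Big]\qquad\text{and}\qquad\mu_k=\frac{\gamma_k}{\langle\gamma_k,1\rangle}.$$

Le Gland [11] approximates them by a particle system which resamples according to $W^{\rm red}_k$ and keeps $W_k^{\rm imp}$ as an importance weight. Its analysis involves the measures on paths

$$\langle\Gamma_k,f\rangle=\mathbb E\Big[f(X_{0:k})\prod_{p=0}^kW^{\rm red}_p(X_{p-1},X_p)\Big],\qquad c_k=\langle\Gamma_k,1\rangle,\qquad c_{-1}=1,$$

and their approximations $\Gamma_k^N$ with $N$ particles. The main result of [11] is the asymptotic normality of $\sqrt N\,\langle\Gamma_n^N-\Gamma_n,f\rangle$. It appears there in two versions, Theorems 3.2 and 5.2, and the variance for the normalizing constant is made explicit in Propositions 3.5 and 5.5. The convergence itself is quoted from the general theory in [7, Chapter 9] and [3, Chapter 9].

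The purpose of this paper is to prove these results from first principles, for every $f\in L^1(\Gamma_n)$ whose asymptotic variance is finite. The idea is the following.

- Given the past, the values of a function at the new particles are i.i.d., with a random distribution which is close to a deterministic one.
- Moving each value to the same quantile of the deterministic distribution changes it very little, and makes it *exactly* independent of the past.

Measured in $L^1$, this displacement gives the law of large numbers. Measured in $L^2$, it gives the central limit theorem. Apart from basic facts on integration and convergence in distribution, the only results assumed are the classical ones for i.i.d. real random variables $Z^i$: the sample mean converges in probability to $\mathbb EZ^1$ if $\mathbb E|Z^1|<\infty$, and $N^{-1/2}\sum_{i=1}^N(Z^i-\mathbb EZ^i)\Longrightarrow\mathcal N(0,\operatorname{var}Z^1)$ if $\mathbb E|Z^1|^2<\infty$.

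Section 1 describes the algorithm, and Section 2 constructs the coupling. The central limit theorem is Theorem 3.1, with the explicit variance in Proposition 3.4. Section 4 deduces the version in terms of a multiplicative functional. The Conclusion compares the argument with earlier proofs.

Throughout, $n$ is fixed and limits are taken as $N\uparrow\infty$. It is assumed that $0<c_k<\infty$ and $0<\langle\gamma_k,1\rangle<\infty$ for $k=0,\dots,n$, so that the normalized distributions exist. The variance of $h$ under $\eta$ is written $\operatorname{var}(h,\eta)$, and $0\cdot\infty=0$.

## 1. PARTICLE APPROXIMATION IN PATH–SPACE

Let $Q_k$ be the Markov kernel which extends a path $x_{0:k-1}$ by a draw from $P_k(x_{k-1},\cdot)$, and let $g_k(x_{0:k})=W_k^{\rm red}(x_{k-1},x_k)$. Define probability distributions on paths by $\eta_0=p_0$ and $\eta_k=\Gamma_{k-1}Q_k/c_{k-1}$. Then

$$\langle\eta_{k+1},h\rangle=\frac{\langle\eta_k,g_k\,Q_{k+1}h\rangle}{\langle\eta_k,g_k\rangle},\qquad\langle\Gamma_k,f\rangle=c_{k-1}\langle\eta_k,g_kf\rangle,\qquad c_k=\prod_{p=0}^k\langle\eta_p,g_p\rangle.\tag{1}$$

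The objects $\Gamma_k,\eta_k,Q_k,g_k$ are denoted $\gamma_k^\bullet,\eta_k^\bullet,Q_k^\bullet,g_k^\bullet$ in [11].

The particles of generation $k$ are paths $\zeta_k^1,\dots,\zeta_k^N$, with empirical distribution $\eta_k^N$. Generation $0$ is an i.i.d. sample from $m_0^N=\eta_0$. Each particle of generation $k+1$ independently selects a parent $\zeta_k^j$ with probability $w_k^j\propto g_k(\zeta_k^j)$, and extends it using $Q_{k+1}$. Given the past, generation $k+1$ is therefore an i.i.d. sample from the distribution $m^N_{k+1}$ in the following counterpart of (1):

$$\langle m^N_{k+1},h\rangle=\frac{\langle\eta^N_k,g_k\,Q_{k+1}h\rangle}{\langle\eta^N_k,g_k\rangle},\qquad\langle\Gamma^N_k,f\rangle=c^N_{k-1}\langle\eta^N_k,g_kf\rangle,\qquad c^N_k=\prod_{p=0}^k\langle\eta^N_p,g_p\rangle,\tag{2}$$

where $c_{-1}^N=1$. If the denominator vanishes, set $m_{k+1}^N=\eta_{k+1}$. This choice does not affect the estimates, since $\Gamma_p^N=0$ for all $p\ge k$ in that case.

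By (1), the map $h\mapsto g_kQ_{k+1}h$ sends $L^1(\eta_{k+1})$ into $L^1(\eta_k)$, and null functions to null functions. By (2) and induction, generation $k$ almost surely avoids any given $\eta_k$–null set. Consequently $\langle m_k^N,|h|\rangle<\infty$ almost surely for each $h\in L^1(\eta_k)$, and a function defined only almost everywhere may be set to zero elsewhere.

To return to the set $E$, let

$$M_k(x_{0:k})=\prod_{p=0}^kW_p^{\rm imp}(x_{p-1},x_p),\qquad M_{-1}=1,\qquad T_k\phi(x_{0:k})=\phi(x_k)\,M_k(x_{0:k}).$$

Then $\langle\gamma_k,\phi\rangle=\langle\Gamma_k,T_k\phi\rangle$, and the approximations are

$$\langle\gamma_k^N,\phi\rangle=\langle\Gamma_k^N,T_k\phi\rangle\qquad\text{and}\qquad\mu_k^N=\frac{\gamma_k^N}{\langle\gamma_k^N,1\rangle},$$

with $\mu_k^N$ arbitrary when $\gamma_k^N=0$.

**Remark 1.1.** This is the algorithm of [11]. Indeed, let $\xi_k^i$ be the endpoint of $\zeta_k^i$, let $\tau_k^i$ be the index of its parent, and put $v_k^i=M_k(\zeta_k^i)$ and $u_k^i=v_k^i/\sum_jv_k^jw_k^j$. Then $u_k^i\,\langle\gamma_k^N,1\rangle=v_k^i\,c_k^N$, hence

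$$\mu_k^N=\sum_{i=1}^Nu_k^iw_k^i\,\delta_{\xi_k^i}\qquad\text{and}\qquad\gamma_k^N=\frac{\langle\gamma_{k-1}^N,1\rangle}N\sum_{i=1}^Nu_{k-1}^{\tau_k^i}\,W_k(\xi_{k-1}^{\tau_k^i},\xi_k^i)\,\delta_{\xi_k^i},$$

as in [11, Section 1].

## 2. REPRESENTATION IN TERMS OF INDEPENDENT RANDOM VARIABLES

For a distribution function $F$ and $0<u<1$, let $F^{-1}(u)=\inf\{t:F(t)\ge u\}$, so that $F^{-1}(u)\le t$ if and only if $u\le F(t)$. If $H$ has distribution function $F$ and $\theta$ is an independent uniform variable on $(0,1)$, then $U=(1-\theta)F(H-)+\theta F(H)$ satisfies

$$U\text{ is uniform on }(0,1),\qquad\{H\le t\}=\{U\le F(t)\}\ \text{ a.s. for each }t.\tag{3}$$

To check this, let $s=F^{-1}(u)$. Then $U<u$ on $\{H<s\}$, $U\ge u$ on $\{H>s\}$, and $\mathbb P[H=s,\,U<u]=u-F(s-)$. Hence $\mathbb P[U<u]=u$. Finally $\{H\le t\}\subset\{U\le F(t)\}$, and both events have probability $F(t)$.

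Attach to the particles i.i.d. uniform variables $\theta_k^i$, independent of the whole particle system. Let $\mathcal F_k$ be generated by the $\zeta_p^i$ and $\theta_p^i$ with $p\le k$, and let $\mathcal F_{-1}$ be trivial. Fix $k$ and a real measurable function $h$, and write

$$H^i=h(\zeta_k^i),\qquad F_N(t)=m_k^N(h\le t),\qquad F(t)=\eta_k(h\le t).$$

The coupling is

$$U^i=(1-\theta_k^i)\,F_N(H^i-)+\theta_k^i\,F_N(H^i),\qquad Y^i=F^{-1}(U^i).\tag{4}$$

Given $\mathcal F_{k-1}$, the pairs $(H^i,Y^i)$ are i.i.d., and each $U^i$ is uniform by (3). The conditional distribution of $(Y^1,\dots,Y^N)$ is thus nonrandom. In other words:

> **(I)** The $\mathcal F_k$–measurable vector $(Y^1,\dots,Y^N)$ is independent of $\mathcal F_{k-1}$, and its components are i.i.d. with the distribution of $h$ under $\eta_k$.

The next lemma contains the main estimate.

**Lemma 2.1.** *Assume that $\langle m_k^N,\varphi\rangle\to\langle\eta_k,\varphi\rangle$ in probability for every $\varphi\in L^1(\eta_k)$. If $h\in L^r(\eta_k)$ with $r=1$ or $r=2$, then*

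$$\mathbb E\big[\,|H^1-Y^1|^r\mid\mathcal F_{k-1}\big]\longrightarrow0\qquad\text{in probability.}$$

*Proof.* Let $\lambda(dt)=r|t|^{r-1}dt$ on $\mathbb R$. Among intervals of a given length, the one centered at $0$ has the least $\lambda$–measure, so $(b-a)^r\le2\lambda([a,b))$ for $a\le b$. By (3), exactly one of $H^1\le t$ and $Y^1\le t$ holds when $U^1$ falls between $F_N(t)$ and $F(t)$, and almost surely only then. The Fubini theorem gives

$$\mathbb E\big[\,|H^1-Y^1|^r\mid\mathcal F_{k-1}\big]\le2\int|F_N-F|\,d\lambda.$$

The tail functions $G_N=|F_N-1_{[0,\infty)}|$ and $G=|F-1_{[0,\infty)}|$ have $\lambda$–integrals $\langle m_k^N,|h|^r\rangle$ and $\langle\eta_k,|h|^r\rangle$. Since $|F_N-F|=|G_N-G|=(G_N-G)+2(G-G_N)^+$,

$$\int|F_N-F|\,d\lambda=\langle m_k^N-\eta_k,|h|^r\rangle+2\int(G-G_N)^+\,d\lambda.$$

The first term tends to $0$ in probability by assumption. So does $(G-G_N)^+(t)$ for each $t$, and this quantity is bounded by the nonrandom $\lambda$–integrable function $G(t)$. By dominated convergence, the expectation of the second term tends to $0$. $\square$

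The lemma will be combined with the following observation. For $Z_N\ge0$,

$$\mathbb E[Z_N\mid\mathcal F_{k-1}]\to0\ \text{ in probability}\qquad\text{implies}\qquad Z_N\to0\ \text{ in probability},\tag{5}$$

because $\mathbb E[Z_N\wedge1]\le\mathbb E\big[\mathbb E[Z_N\mid\mathcal F_{k-1}]\wedge1\big]$. The case $r=1$ now shows that the assumption of the lemma always holds.

**Corollary 2.2.** *For $k=0,\dots,n$ and $h\in L^1(\eta_k)$, both $\langle m_k^N,h\rangle$ and $\langle\eta_k^N,h\rangle$ converge in probability to $\langle\eta_k,h\rangle$. In particular, $c_k^N\to c_k$ and $\langle\gamma_k^N,1\rangle\to\langle\gamma_k,1\rangle$ in probability.*

*Proof.* The claim holds for $m_0^N=\eta_0$. If it holds for $m_k^N$, then $N^{-1}\sum_i|H^i-Y^i|\to0$ in probability by Lemma 2.1 and (5), while $N^{-1}\sum_iY^i\to\langle\eta_k,h\rangle$ in probability by (I). So it holds for $\eta_k^N$. Comparing the ratios in (1) and (2), it then holds for $m_{k+1}^N$. $\square$

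**Remark 2.3.** The tools of this section are known. Statement (3) is the distributional transform, see [13]. Replacing dependent variables by nearby independent ones is the method of Berkes and Philipp [1], and the conditional quantile construction is used in $L^1$ by Dedecker and Prieur [6]. The last step of Lemma 2.1 is Scheffé's argument. Comparing two normalized sums by coupling their terms in $L^2$, as is done next, goes back to Mallows [12] and to the analysis of the bootstrap by Bickel and Freedman [2]. The contribution here is to base the whole proof for the particle system on these tools.

## 3. CENTRAL LIMIT THEOREM IN PATH–SPACE

For $f\in L^1(\Gamma_n)$, define $h_k=h_k^f\in L^1(\eta_k)$ backwards by $h_n=g_nf$ and $h_k=g_kQ_{k+1}h_{k+1}$. Explicitly,

$$h_k(x_{0:k})=\mathbb E\Big[f(X_{0:n})\prod_{p=k}^nW_p^{\rm red}(X_{p-1},X_p)\ \Big|\ X_{0:k}=x_{0:k}\Big]\qquad\text{and}\qquad c_{k-1}\langle\eta_k,h_k\rangle=\langle\Gamma_n,f\rangle.\tag{6}$$

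By (2), $c_k^N\langle m_{k+1}^N,h_{k+1}\rangle=c_{k-1}^N\langle\eta_k^N,h_k\rangle$, both sides being zero when $\langle\eta_k^N,g_k\rangle=0$. Moreover $c_{n-1}^N\langle\eta_n^N,h_n\rangle=\langle\Gamma_n^N,f\rangle$ and $\langle m_0^N,h_0\rangle=\langle\Gamma_n,f\rangle$. This gives the standard telescoping decomposition [7]

$$\langle\Gamma_n^N-\Gamma_n,f\rangle=\sum_{k=0}^nc_{k-1}^N\,\langle\eta_k^N-m_k^N,h_k\rangle.\tag{7}$$

**Theorem 3.1.** *Let $f\in L^1(\Gamma_n)$, and assume that*

$$\sigma^2(f)=\sum_{k=0}^nc_{k-1}^2\operatorname{var}(h_k,\eta_k)<\infty.$$

*Then for each $N$ there are i.i.d. centered variables $Z^1,\dots,Z^N$, with variance $\sigma^2(f)$ and with a distribution not depending on $N$, such that*

$$\sqrt N\,\langle\Gamma_n^N-\Gamma_n,f\rangle-\frac1{\sqrt N}\sum_{i=1}^NZ^i\longrightarrow0\qquad\text{in probability.}\tag{8}$$

*Consequently $\sqrt N\,\langle\Gamma_n^N-\Gamma_n,f\rangle\Longrightarrow\mathcal N(0,\sigma^2(f))$.*

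*Proof.* Let $Y_k^i$ be given by (4) with $h=h_k$. By (I), the $(n+1)N$ variables $Y_k^i$ are mutually independent. Hence the variables

$$Z^i=\sum_{k=0}^nc_{k-1}\,(Y_k^i-\mathbb EY_k^i)$$

have the stated distributional properties. Put

$$D_k=\sqrt N\,\langle\eta_k^N-m_k^N,h_k\rangle\qquad\text{and}\qquad S_k=\frac1{\sqrt N}\sum_{i=1}^N(Y_k^i-\mathbb EY_k^i).$$

Given $\mathcal F_{k-1}$, the differences $h_k(\zeta_k^i)-Y_k^i$ are i.i.d., and $D_k-S_k$ is their centered sum divided by $\sqrt N$. Therefore

$$\mathbb E\big[(D_k-S_k)^2\mid\mathcal F_{k-1}\big]\le\mathbb E\big[\,|h_k(\zeta_k^1)-Y_k^1|^2\mid\mathcal F_{k-1}\big],$$

and $D_k-S_k\to0$ in probability by Corollary 2.2, Lemma 2.1 with $r=2$, and (5). By (7), the left–hand side of (8) equals

$$\sum_{k=0}^n\big[\,c_{k-1}^N\,(D_k-S_k)+(c_{k-1}^N-c_{k-1})\,S_k\,\big].$$

This tends to $0$ in probability, since $c_{k-1}^N\to c_{k-1}$ in probability and $\mathbb ES_k^2=\operatorname{var}(h_k,\eta_k)$ does not depend on $N$. The classical central limit theorem applied to the $Z^i$ gives the last assertion. $\square$

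Taking $f=1$ in (6) gives $c_n=c_{k-1}\langle\eta_k,h_k^1\rangle$. The conclusion can thus be written

$$\sqrt N\,\frac{\langle\Gamma_n^N-\Gamma_n,f\rangle}{\langle\Gamma_n,1\rangle}\Longrightarrow\mathcal N\Big(0,\ \sum_{k=0}^n\frac{\operatorname{var}(h_k^f,\eta_k)}{\langle\eta_k,h_k^1\rangle^2}\Big).\tag{9}$$

This is Theorem 3.2 of [11], where $h_k^f$ is denoted $g_k^\bullet R_{k+1:n}^\bullet f$. The assumptions on $f$ hold automatically if $f$ and the $W_k^{\rm red}$ are bounded.

**Remark 3.2** (Unnormalized distributions). If $\phi\in L^1(\gamma_n)$ and $\sigma^2(T_n\phi)<\infty$, the choice $f=T_n\phi$ gives

$$\sqrt N\,\frac{\langle\gamma_n^N-\gamma_n,\phi\rangle}{\langle\gamma_n,1\rangle}\Longrightarrow\mathcal N(0,V_n(\phi))\qquad\text{with}\qquad V_n(\phi)=\frac{\sigma^2(T_n\phi)}{\langle\gamma_n,1\rangle^2}.$$

**Remark 3.3** (Normalized distributions). Let $\phi\in L^1(\gamma_n)$ and $\bar\phi=\phi-\langle\mu_n,\phi\rangle$, and assume $V_n(\bar\phi)<\infty$. Whenever $\gamma_n^N\neq0$,

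$$\langle\mu_n^N-\mu_n,\phi\rangle=\frac{\langle\gamma_n^N-\gamma_n,\bar\phi\rangle}{\langle\gamma_n^N,1\rangle}.$$

The denominator converges in probability to $\langle\gamma_n,1\rangle>0$ by Corollary 2.2. Hence $\sqrt N\,\langle\mu_n^N-\mu_n,\phi\rangle\Longrightarrow\mathcal N(0,V_n(\bar\phi))$.

It remains to express $V_n(\phi)$ through measures on $E$. Let $R_k(x,dx')=W_k(x,x')P_k(x,dx')$ and $R_{k:n}=R_k\cdots R_n$, with $R_{n+1:n}$ the identity. Define

$$\psi_k(x,x')=W_k(x,x')\,R_{k+1:n}\phi(x')\qquad\text{and}\qquad\langle\gamma_k^\square,\varphi\rangle=\int\varphi(x_k)\,M_k^2\,d\Gamma_k.$$

For $f=T_n\phi$, formula (6) reads $h_k=M_{k-1}\,\psi_k(x_{k-1},x_k)$ and $c_{k-1}\langle\eta_k,h_k\rangle=\langle\gamma_n,\phi\rangle$. For $k\ge1$, the identity $c_{k-1}\eta_k=\Gamma_{k-1}Q_k$ gives $c_{k-1}\langle\eta_k,h_k^2\rangle=\langle\gamma_{k-1}^\square\otimes P_k,\psi_k^2\rangle$. Therefore

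$$\sigma^2(T_n\phi)=\operatorname{var}(\psi_0,p_0)+\sum_{k=1}^n\big[\,c_{k-1}\,\langle\gamma_{k-1}^\square\otimes P_k,\psi_k^2\rangle-\langle\gamma_n,\phi\rangle^2\,\big].\tag{10}$$

Suppose that (10) is finite and that $\langle\gamma_k^\square,1\rangle<\infty$ for $k<n$. These masses are positive because $\langle\gamma_k,1\rangle>0$, and one can set

$$\mu_k^\square=\frac{\gamma_k^\square}{\langle\gamma_k^\square,1\rangle}\qquad\text{and}\qquad\rho_k=\frac{\langle\gamma_k^\square,1\rangle\,\langle\Gamma_k,1\rangle}{\langle\gamma_k,1\rangle^2}.$$

In (10), substitute

$$\langle\mu_{k-1}^\square\otimes P_k,\psi_k^2\rangle=\operatorname{var}(\psi_k,\mu_{k-1}^\square\otimes P_k)+\langle\mu_{k-1}^\square,R_{k:n}\phi\rangle^2,$$

and divide by the square of $\langle\gamma_n,1\rangle=\langle p_0,W_0R_{1:n}1\rangle=\langle\gamma_{k-1},1\rangle\langle\mu_{k-1},R_{k:n}1\rangle$. This proves the following statement.

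**Proposition 3.4.** *Let $\phi\in L^1(\gamma_n)$. If (10) is finite and $\langle\gamma_k^\square,1\rangle<\infty$ for $k<n$, then the convergence in Remark 3.2 holds with*

$$\begin{aligned}V_n(\phi)={}&\frac{\operatorname{var}(W_0R_{1:n}\phi,\,p_0)}{\langle p_0,W_0R_{1:n}1\rangle^2}+\sum_{k=1}^n\rho_{k-1}\,\frac{\operatorname{var}(\psi_k,\,\mu_{k-1}^\square\otimes P_k)}{\langle\mu_{k-1},R_{k:n}1\rangle^2}\\&+\sum_{k=1}^n\Big[\,\rho_{k-1}\,\frac{\langle\mu_{k-1}^\square,R_{k:n}\phi\rangle^2}{\langle\mu_{k-1},R_{k:n}1\rangle^2}-\langle\mu_n,\phi\rangle^2\,\Big].\end{aligned}$$

**Remark 3.5.** The assumptions say only that the terms of this formula are defined and finite. The case $\phi=1$ is Proposition 3.5 of [11].

## 4. CENTRAL LIMIT THEOREM USING A MULTIPLICATIVE FUNCTIONAL

Write $M_k$ also for $M_k(X_{0:k})$. Since $M_k=M_{k-1}W_k^{\rm imp}(X_{k-1},X_k)$, the pairs $(X_k,M_k)$ form a Markov chain on $E\times[0,\infty)$. Denote its initial distribution by $p_0^e$ and its transition kernels by $P_k^e$. The extended distribution $\gamma_k^e$ of [11] and its approximation

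$$\gamma_k^{e,N}=c_k^N\sum_{i=1}^Nw_k^i\,\delta_{(\xi_k^i,v_k^i)}$$

are the images of $\Gamma_k$ and $\Gamma_k^N$ under $x_{0:k}\mapsto(x_k,M_k)$. For $\Phi\in L^1(\gamma_n^e)$, let

$$R_{k+1:n}^e\Phi(x,v)=\mathbb E\Big[\Phi(X_n,M_n)\prod_{p=k+1}^nW_p^{\rm red}(X_{p-1},X_p)\ \Big|\ X_k=x,\ M_k=v\Big].$$

With $f=\Phi(x_n,M_n)$, formula (6) becomes $h_k=W_k^{\rm red}(x_{k-1},x_k)\,R_{k+1:n}^e\Phi(x_k,M_k)$. Under $\eta_0$, the pair $(x_0,M_0)$ has distribution $p_0^e$. Under $\eta_k$ with $k\ge1$, the two consecutive states $(x_{k-1},M_{k-1})$ and $(x_k,M_k)$ have joint distribution $p_k^e=\mu_{k-1}^e\otimes P_k^e$, where $\mu_k^e=\gamma_k^e/c_k$. Writing $\pi$ for the projection on the second of these states, (9) takes the following form.

**Theorem 4.1.** *Let $\Phi\in L^1(\gamma_n^e)$, and assume that*

$$V_n^e(\Phi)=\frac{\operatorname{var}(W_0^{\rm red}R_{1:n}^e\Phi,\,p_0^e)}{\langle p_0^e,W_0^{\rm red}R_{1:n}^e1\rangle^2}+\sum_{k=1}^n\frac{\operatorname{var}(W_k^{\rm red}\,(R_{k+1:n}^e\Phi)\circ\pi,\ p_k^e)}{\langle p_k^e,W_k^{\rm red}\,(R_{k+1:n}^e1)\circ\pi\rangle^2}<\infty.$$

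*Then*

$$\sqrt N\,\frac{\langle\gamma_n^{e,N}-\gamma_n^e,\Phi\rangle}{\langle\gamma_n^e,1\rangle}\Longrightarrow\mathcal N(0,V_n^e(\Phi)).$$

This is Theorem 5.2 of [11]. The choice $\Phi(x,v)=v$ corresponds to $f=T_n1$, so Proposition 5.5 of [11] is again Proposition 3.4 with $\phi=1$.

**Remark 4.2** (Several models at once). Consider finitely many models, indexed by $a$, which differ only in their importance weight functions. The reference model of [11] is the one with $W_k^{\rm imp}\equiv1$. Suppose that each $T_n^a\phi_a$ satisfies the assumptions of Theorem 3.1. Then so does every linear combination of them, and the errors $\sqrt N\,\langle\gamma_n^{a,N}-\gamma_n^a,\phi_a\rangle$ are jointly asymptotically normal. The computation leading to (10), applied to a product in place of a square, gives the covariances

$$\operatorname{cov}(\psi_0^a,\psi_0^b,p_0)+\sum_{k=1}^n\big[\,c_{k-1}\langle\gamma_{k-1}^{ab}\otimes P_k,\psi_k^a\psi_k^b\rangle-\langle\gamma_n^a,\phi_a\rangle\langle\gamma_n^b,\phi_b\rangle\,\big],\tag{11}$$

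where $\langle\gamma_k^{ab},\varphi\rangle=\int\varphi(x_k)M_k^aM_k^b\,d\Gamma_k$. If the assumptions hold for the centered functions $\bar\phi_a$, the identity of Remark 3.3 in each coordinate gives the joint limit of the normalized distributions. This covers Remarks 5.3 and 5.4 of [11] and the joint limit stated in its Conclusion.

**Remark 4.3.** Some evident misprints in [11] have been corrected above. The denominators in its Theorem 3.2 should contain $R^\bullet_{k+1:n}1$, and the first term in its Propositions 3.5 and 5.5 should be read with $\phi=1$. In the expansion preceding its Proposition 5.5, the normalization and cross terms should be those obtained from (11).

## 5. CONCLUSION

The central limit theorem for particle approximations is due to Del Moral and Guionnet [8]. Later proofs use either a martingale representation [7, 4] or an induction on time [5, 10, 3, 9]. The closest statement to Theorem 3.1 is that of Chan and Lai [4, Theorem 1 and Corollary 1], who already assume only a finite asymptotic variance. No novelty is claimed for this hypothesis.

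These proofs have three tasks to carry out, and the coupling changes each of them.

- A law of large numbers is needed to identify the conditional variances, and for unbounded functions it is usually proved by truncation. Here it is the case $r=1$ of Lemma 2.1.
- Each sampling error must be shown to be asymptotically Gaussian although its conditional distribution is random and varies with $N$. This is done with a limit theorem for triangular arrays or martingales, after checking a Lindeberg or Lyapunov condition, or by expanding a conditional characteristic function. Here it is the case $r=2$ of the same lemma.
- The errors of different generations must be shown to be asymptotically independent, which is done through iterated conditional characteristic functions or inside the martingale theorem. Here this step disappears, since the $Y_k^i$ are independent for every $N$.

What remains is the identity (7), Lemma 2.1, and the two classical theorems for i.i.d. variables. Unbounded weights need no additional argument, and the proof also yields the representation (8).

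The argument relies on each generation being i.i.d. given the past, as it is in the algorithm of [11]. Residual resampling, treated in [5, 9], and the adaptive schemes proposed as future work in [11] are not considered here.

## REFERENCES

[1] István Berkes and Walter Philipp. Approximation theorems for independent and weakly dependent random vectors. *The Annals of Probability*, 7(1):29–54, 1979.

[2] Peter J. Bickel and David A. Freedman. Some asymptotic theory for the bootstrap. *The Annals of Statistics*, 9(6):1196–1217, 1981.

[3] Olivier Cappé, Éric Moulines, and Tobias Rydén. *Inference in Hidden Markov Models*. Springer–Verlag, New York, 2005.

[4] Hock Peng Chan and Tze Leung Lai. A general theory of particle filters in hidden Markov models and some applications. *The Annals of Statistics*, 41(6):2877–2904, 2013.

[5] Nicolas Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *The Annals of Statistics*, 32(6):2385–2411, 2004.

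[6] Jérôme Dedecker and Clémentine Prieur. Coupling for $\tau$–dependent sequences and applications. *Journal of Theoretical Probability*, 17(4):861–885, 2004.

[7] Pierre Del Moral. *Feynman–Kac Formulae. Genealogical and Interacting Particle Systems with Applications*. Springer–Verlag, New York, 2004.

[8] Pierre Del Moral and Alice Guionnet. Central limit theorem for nonlinear filtering and interacting particle systems. *The Annals of Applied Probability*, 9(2):275–297, 1999.

[9] Randal Douc and Éric Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *The Annals of Statistics*, 36(5):2344–2376, 2008.

[10] Hans R. Künsch. Recursive Monte Carlo filters: algorithms and theoretical analysis. *The Annals of Statistics*, 33(5):1983–2021, 2005.

[11] François Le Gland. Combined use of importance weights and resampling weights in sequential Monte Carlo methods. *ESAIM: Proceedings*, 19:85–100, 2007. Numbering follows the updated version of 18 December 2007.

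[12] Colin L. Mallows. A note on asymptotic joint normality. *The Annals of Mathematical Statistics*, 43(2):508–515, 1972.

[13] Ludger Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139(11):3921–3927, 2009.
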